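\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lb}{{\boldsymbol\ell}}
\newcommand{\Zo}{\mathring{\mathbb Z}}
\newcommand{\Fc}{\mathcal F^{\beta,\sigma}_{s,d}(r)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Adaptive exact recovery in sparse functional ANOVA regression:\\
the cost of overlapping interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $d$ variables is observed with Gaussian noise at $n$ random points.
It is the sum of a small number of smooth components of orders $1,\dots,s$, and
the task is to identify all of them. For the Gaussian white noise version of this
problem, Stepanova and Turcicova found a sharp selection boundary. We find the
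selection boundary in the regression model itself, for every smoothness
$\sigma>s/4$ and up to $n^{1-\delta}$ active components. The white noise boundary
remains sharp, with the same constant, until $d$ reaches an explicit power of $n$.
Beyond that point it is wrong by a power of $n$, and we determine the true
boundary up to a constant factor. The new boundary is caused by interactions
that share variables. It couples the different orders, and it can take over
while the regression function is still consistently estimable. One selector,
adaptive to the sparsity, attains the boundary in all regimes. For
$\sigma\le s/4$ the white noise boundary fails however slowly $d$ grows.

\textit{2020MSC}: Primary: 62G08, Secondary: 62C20, 62G20
\end{abstract}

\section{Introduction}
Sharp conditions for selecting the terms of a high-dimensional nonparametric
model are usually derived in the Gaussian white noise model, which serves as a
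proxy for regression. In white noise, different terms are observed
independently, so one term cannot hide another. In regression, all terms enter
the same $n$ responses. This article determines when that difference matters for
models with interactions, and what the answer is when it does.

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$ with
\begin{equation}\label{model}
Y=f(X)+\xi,\qquad X\sim\mathrm{Uniform}([0,1]^d),\qquad \xi\sim N(0,1),
\end{equation}
where $X$ and $\xi$ are independent and $d=d_n\to\infty$ as $n\to\infty$.

\subsection{Sparsity conditions}
Fix an integer $s\ge2$, and let $\mathcal U_k$ be the family of $k$-element
subsets of $\{1,\dots,d\}$. We assume that
\[
f(x)=\sum_{u\in S}f_u(x_u),\qquad S\subseteq\mathcal U_1\cup\dots\cup\mathcal U_s,
\qquad \int_0^1f_u(x_u)\,dx_a=0\quad\text{for }a\in u,
\]
and put $f_u=0$ for $u\notin S$. The members of $S$ are called active. For an
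unknown sparsity index $\beta\in(0,1)$ and a fixed $\delta\in(0,1)$, we assume
\begin{equation}\label{sparse}
|S\cap\mathcal U_k|\le 2\binom dk^{1-\beta}\quad(1\le k\le s),\qquad
N^*:=\binom ds^{1-\beta}\le n^{1-\delta}.
\end{equation}
Thus $\log d=O(\log n)$, and $d$ may be much larger than $n$ when $\beta$ is close to one.

\subsection{Regularity conditions}
Let $\phi_0=1$, $\phi_l(x)=\sqrt2\cos2\pi lx$ and $\phi_{-l}(x)=\sqrt2\sin2\pi lx$
for $l>0$. Put $\phi_\lb(x)=\prod_a\phi_{l_a}(x_a)$ and
$\theta_\lb(h)=\int h\phi_\lb$. Let $\Zo_u$ be the set of $\lb\in\mathbb Z^d$
whose support is exactly $u$. Each $f_u$ belongs to the periodic Sobolev ball
\[
\mathcal F_u=\Big\{h=\sum_{\lb\in\Zo_u}\theta_\lb\phi_\lb:\
\|h\|_{\sigma,2}^2:=\sum_{\lb}(2\pi|\lb|)^{2\sigma}\theta_\lb^2\le1\Big\}.
\]
Here $|\cdot|$ is the Euclidean norm. Except in Theorem~\ref{T3}, we assume that $\sigma>s/4$.

\subsection{Problem statement}
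Let $r=(r_1,\dots,r_s)$ be positive numbers tending to zero. Denote by $\Fc$ the
class of functions described above for which $\|f_u\|_2\ge r_{|u|}$ for all
$u\in S$. The maximum Hamming risk of a selector $\hat S$ is
\[
\mathcal R(\hat S)=\sup_{f\in\Fc}\E_f|\hat S\,\triangle\,S|,
\]
and exact selection is possible if $\mathcal R(\hat S)\to0$ for some $\hat S$.
It is convenient to measure radii on the scale
\[
a_k(\rho)=C(\sigma,k)\,n\rho^{2+k/(2\sigma)},\qquad
C^2(\sigma,k)=\frac{2^k\pi^{k/2}\,\Gamma(1+k/2)\,(1+2\sigma/k)}{(1+4\sigma/k)^{1+k/(2\sigma)}}.
\]
For white noise of intensity $n^{-1/2}$ and $d=n^{o(1)}$, Stepanova and Turcicova
(2024) showed that the sharp boundary for exact selection is
$\min_ka_k(r_k)/W_k=1$, where
\[
W_k=(1+\sqrt{1-\beta})\sqrt{2L_k},\qquad L_k=\log\binom dk .
\]
We call $W_k$ the white noise boundary. Our problem is to find the boundary in model (\ref{model}).

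\subsection{Summary of the main results}
For $N\ge1$ put $N_j=\min\{N,d^{s-j}\}$, $0\le j\le s$. Up to a constant, this is
the largest number of sets, among $N$ active ones, that can share $j$ variables. Define
\begin{gather}
\Delta_j=N_j\Big(\frac{N_j}n\Big)^{\frac{4\sigma-j}{2s}}\quad(0\le j<s),\qquad \Delta_s=0,\notag\\
\Gamma_k(N)=(\Delta_0+\dots+\Delta_{k-1})\sqrt{\log d}+\Delta_k\sqrt{\log(eN/N_k)},
\qquad \Gamma_k^*=\Gamma_k(N^*).\label{Gamma}
\end{gather}
Theorems \ref{T1} and \ref{T2} show that, for every $\epsilon\in(0,1)$, exact selection is
\begin{align*}
&\text{possible if}&& a_k(r_k)\ge(1+\epsilon)W_k+K_n\Gamma_k^*&&\text{for all $k$},\\
&\text{impossible if}&& a_k(r_k)\le\max\{(1-\epsilon)W_k,\ c_0\Gamma_k^*\}&&\text{for some $k$}.
\end{align*}
Here $K_n\to\infty$ arbitrarily slowly and $c_0>0$ is a constant. Hence the
boundary is of order $W_k+\Gamma_k^*$, with no logarithmic gap, and it is
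asymptotically equal to $W_k$ whenever $\Gamma_k^*=o(W_k)$.

The terms $\Delta_j$ have the following meaning. Suppose that $N_j$ interactions
of order $s$ contain the same $j$ variables, which we call a \emph{hub}. Let each
of them oscillate at frequency $m=(n/N_j)^{1/s}$ and vanish unless the hub
variables lie in a cube of side $1/m$. On this slab there are as many free
coefficients as design points. The sum of the interactions therefore acts as
noise of variance $N_jm^{j-2\sigma}$ on a set of measure $m^{-j}$. Estimation in
$L_2$ is affected by the \emph{integral} of this variance. Selection turns out to
be affected by its \emph{$L_2$-norm}, which is $\Delta_j$ and is larger by the
factor $m^{j/2}$.

\subsection{Previous results}
In white noise, sharp selection boundaries were obtained for additive signals by
Ingster and Stepanova (2014) and Butucea and Stepanova (2017), and for
interactions by Stepanova and Turcicova (2024, 2025). Asymptotic equivalence with
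regression is available in fixed dimension (Rei\ss, 2008) and for additive models
of moderately growing dimension (Jirak et al., 2026). These results do not cover
the present model.

In regression, sufficient conditions for selection in additive models were given
by Ravikumar et al.\ (2009), Huang et al.\ (2010) and Wahl (2014). Wahl's Remark~5
points out the gap between his conditions and the white noise ones. Comminges and
Dalalyan (2012) select the relevant variables of a single low-dimensional function.
For models with interactions, Bhattacharya et al.\ (2023) study estimation in
growing dimension, and Cho and Liu (2026) construct tests for individual effects.
We know of no earlier matching upper and lower bounds for selection in model
(\ref{model})--(\ref{sparse}), and no earlier appearance of the hub terms.

Several of our tools are borrowed. The weighted quadratic statistics come from
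minimax testing (Ingster and Suslina, 2003). Ingster and Sapatinas (2009) used
them in random design regression, where the smoothness threshold of one quarter
of the dimension also appears. Thresholding after subtracting a pilot estimator
was used in linear regression by Ndaoud and Tsybakov (2020). Treating unresolved
signal as extra noise is also familiar there (Wang et al., 2010). Our pilot
combines robust means on fresh batches, as in Prasad et al.\ (2020), with fitting
under several simultaneous constraints, in the spirit of Nemirovski (2000).

\section{Construction of adaptive selector}
We first construct a selector $\hat S_N$ that uses a working bound
$N\in[1,n^{1-\delta/2}]$ on $|S|$, and then choose $N$ from the data. In the
lemmas of this section $|S|\le N$, and no lower bound on $\|f_u\|_2$ is assumed.
The construction involves a small fixed $\eta>0$.

The letters $c,C$ denote positive constants that may change from line to line. In
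this section $C$ does not depend on $\eta$, while $C_\eta$ may. Inequalities are
asserted for large $n$, uniformly in $N$ and $f$. A quantity is \emph{negligible}
if it is $O(n^{-q})$ for every $q$. Since $d^s\le n^{O(1)}$, polynomially many
events of negligible probability contribute $o(1)$ to the Hamming risk. For
matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

\subsection{Mixed norms}
For a set $v$ of variables put
\[
\|h\|_{(v)}^2=\big\|\E\{h^2(X)\mid X_v\}\big\|_2 .
\]
Then $\|\cdot\|_{(v)}$ is the $L_4$-norm in $x_v$ of the $L_2$-norm in the other
variables. Let $h_w$ be ANOVA components. Those with the same intersection
$w\cap u$ are conditionally orthogonal given $X_u$, so
\begin{equation}\label{orth}
\E\Big\{\Big(\sum_wh_w\Big)^2\Bigm| X_u\Big\}\le2^{|u|}\sum_w\E(h_w^2\mid X_{u\cap w}).
\end{equation}
A set of $j$ variables lies in at most $2N_j$ active sets. Hence
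\begin{equation}\label{count}
\#\{w\in S:|w\cap u|=j\}\le2^{|u|+1}N_j .
\end{equation}

Let $P_m$, $m\ge1$, be the projection on the frequencies with $\max_a|l_a|\le m$,
and let $|v|=j\le s$. If $h=P_mh$, then $V=\E(h^2\mid X_v)$ is a trigonometric
polynomial with at most $(4m+1)^j$ terms. The Cauchy--Schwarz inequality and
$\|V\|_2^2\le\|V\|_\infty\|V\|_1$ give
\begin{equation}\label{nik}
\|\E(h^2\mid X_v)\|_\infty\le Cm^{j/2}\|h\|_{(v)}^2,\qquad
\|h\|_{(v)}^2\le Cm^{j/2}\|h\|_2^2 .
\end{equation}
Summing over dyadic blocks of frequencies and using $\sigma>j/4$, we get
\begin{equation}\label{tail}
\|h\|_{(v)}\le C,\qquad\|h-P_mh\|_{(v)}^2\le Cm^{j/2-2\sigma}\qquad(h\in\mathcal F_w).
\end{equation}

We shall use the notation
\[
\mu_j=(n/N_j)^{1/s},\quad\Lambda_k=\Delta_0+\dots+\Delta_k,\quad
\tau_k=1+\Lambda_k,\quad M_k=(n/\tau_k)^{2/(4\sigma+k)} .
\]
Thus $\Delta_j=N_j\mu_j^{j/2-2\sigma}$ for $j<s$. Also $\mu_j\ge n^c$ and $M_k\ge M_s\ge n^c$.

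\begin{lemma}\label{L1}
{\rm(a)} $1+B\Lambda_s\le s\mu_j^{(s-1-j)/2}(1+B\Lambda_j)$ for $j<s$ and $B\ge0$.

{\rm(b)} $N_jM_s^{j/2-2\sigma}\le n^{-c}\tau_j$ for $0\le j\le s$.

{\rm(c)} $M_s^{s/2}\tau_s\le Cn\tau_kM_k^{-k/2}$ for $1\le k\le s$.
\end{lemma}

\begin{proof}
(a) For $j\le i<s$ we have $N_i\le N_j$ and $\mu_i\ge\mu_j$. Therefore
$\Delta_i\le N_j\mu_j^{i/2-2\sigma}=\mu_j^{(i-j)/2}\Delta_j$.

(b) This is clear for $j=s$, since $N_s=1$. For $j<s$ put $y=M_s/\mu_j$. Since
$M_s^{-2\sigma}=\tau_sM_s^{s/2}/n$,
\[
N_jM_s^{j/2-2\sigma}=\Delta_j\,y^{j/2-2\sigma}
=\tau_s\mu_j^{(j-s)/2}y^{(s+j)/2}\le s\tau_j\mu_j^{-1/2}y^{(s+j)/2}.
\]
Use the second expression if $y\ge\mu_j^{1/(4s)}$, and the last one otherwise.

(c) Since $4\sigma>s$, we have $M_s^{s/2}\tau_s\le(n\tau_s)^{1/2}$ and
$M_k^{k/2}\le n^{k/(s+k)}$. By (a), $\tau_s\le s\tau_kn^{(s-k)/(2s)}$. It remains
to note that $(s-k)/(4s)+k/(s+k)\le1/2$.
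\end{proof}

\subsection{The pilot estimator}
We start from $g=0$ and update $g=\sum_wg_w$, $g_w\in\mathcal F_w$, in rounds
numbered backwards, $b=b_0,\dots,1$. Round $b$ uses
$n_b=\lfloor\eta n/(2b^2)\rfloor$ fresh observations, so at most $\eta n$ are used
in total. With constants $C_1,C_2$ that depend only on $s,\sigma$ and are
specified in the proof below, put
\[
b_0=\lceil(1+2\sigma/s)\log_2n\rceil,\qquad B_{b_0}=n^{1+2\sigma/s},\qquad
B_{b-1}=B_b/2+C_2(b/\eta)^{4\sigma/s}.
\]
Summing this recursion gives $B_1\le C_\eta$. In round $b$ let
\begin{gather*}
m_j=\lfloor(\eta n_b/N_j)^{1/s}\rfloor\quad(j<s),\qquad m_s=\lfloor(n/\log^5n)^{1/s}\rfloor,\\
A_j=2+B_b\Lambda_j,\qquad
\lambda_j^2=C_1\big(m_j^sA_j+m_j^{(s+j)/2}A_s\log^2n\big)/n_b .
\end{gather*}

We use the mean estimator of Lugosi and Mendelson (2019), or its polynomial-time
version due to Hopkins (2020). Given $x\ge1$ and $n'\ge Cx$ independent copies of
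a random vector with finite unknown covariance $\Sigma$, its squared Euclidean
error is at most
\begin{equation}\label{LM}
C(\tr\Sigma+x\|\Sigma\|)/n'
\end{equation}
with probability at least $1-e^{-x}$. We take $x=\log^2n$.

Let $R=Y-g(X)$ be the current residual. Take $w$ with $1\le|w|\le s$ and
$v\subseteq w$, and put $j=|v|$, $m=m_j$. Let $\mathcal G_v$ be the uniform grid in
$[0,1)^v$ with $4m+1$ points per coordinate. For $y\in\mathcal G_v$, the random
element
\begin{equation}\label{elem}
R\sum_{\lb\in\Zo_w,\ \max_a|l_a|\le m}\phi_\lb(X)\,\phi_\lb(y,\cdot)
\end{equation}
lies in a finite-dimensional subspace of $L_2([0,1]^{w\setminus v})$ and has mean
$P_m(f_w-g_w)(y,\cdot)$. Let $\hat z_{w,v}(y)$ be the robust estimate of this mean.
The new value of $g_w$ is the function $h\in\mathcal F_w$ of least Sobolev norm such that
\begin{equation}\label{constr}
\frac1{|\mathcal G_v|}\sum_{y\in\mathcal G_v}
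\big\|P_{m_{|v|}}(h-g_w)(y,\cdot)-\hat z_{w,v}(y)\big\|_2^4\le\lambda_{|v|}^4
\qquad\text{for all }v\subseteq w .
\end{equation}
It is zero if there is no such $h$. This is a finite-dimensional convex program.

\begin{lemma}\label{L2}
Let $\eta$ be small enough. Outside an event of negligible probability, the final
errors $e_w=f_w-g_w$ vanish for $w\notin S$ and satisfy
\begin{equation}\label{pilot}
N_j\|e_w\|_{(v)}^2\le C\eta+C_\eta\Lambda_j\qquad(v\subseteq w,\ |v|=j).
\end{equation}
\end{lemma}

\begin{proof}
Write $V_u=\E(R^2\mid X_u)$. We prove by induction that, at the start of round $b$,
\begin{equation}\label{ind}
\|V_u\|_2\le A_{|u|}\qquad\text{for all }|u|\le s .
\end{equation}
Initially $\|V_u\|_2\le1+CN\le n\le B_{b_0}\Delta_0$, by (\ref{orth}) and
(\ref{tail}). Assume (\ref{ind}) and condition on the previous rounds.

Put $D(y)=\prod_{a\in v}\sum_{l=1}^m2\cos2\pi ly_a$. Then $\kappa=D^2/(2m)^j$ is a
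probability density on the torus. The element (\ref{elem}) is $RD(y-X_v)$ times
the vector $(\phi_\lb(X))_{\lb\in\Zo_{w\setminus v},\,\max|l_a|\le m}$, whose squared
length is $(2m)^{|w|-j}$. Hence its covariance $\Sigma_y$ satisfies
$\tr\Sigma_y\le Cm^s(\kappa*V_v)(y)$.

Next, let $p$ be a trigonometric polynomial in $x_{w\setminus v}$ of degree at most
$m$ and unit $L_2$-norm. Put $H(y)=\|V_w(y,\cdot)\|_2$. By the Cauchy--Schwarz
inequality and (\ref{nik}),
\[
\E\{R^2D^2(y-X_v)p^2(X)\}\le(2m)^j(\kappa*H)(y)\,\|p\|_4^2\le Cm^{(s+j)/2}(\kappa*H)(y).
\]
This bounds $\|\Sigma_y\|$.

Averaging over $\mathcal G_v$ integrates trigonometric polynomials of degree at
most $4m$ exactly. The grid averages of $(\kappa*V_v)^2$ and $(\kappa*H)^2$ are
therefore at most $\|V_v\|_2^2\le A_j^2$ and $\|H\|_2^2=\|V_w\|_2^2\le A_s^2$. By
(\ref{LM}), for a suitable $C_1$ and outside an event of negligible probability,
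$h=f_w$ satisfies (\ref{constr}) for every $w$. In particular, the new $g_w$ is
zero when $f_w=0$. The triangle inequality, exactness of the grid and
(\ref{tail}) show that the new errors satisfy
\[
\|e_w\|_{(v)}^2\le C\lambda_j^2+Cm_j^{j/2-2\sigma}.
\]

For $j<s$ we have $m_j\ge c(\eta/b)^{2/s}\mu_j$. Lemma~\ref{L1}(a) then gives
$A_s\log^2n\le m_j^{(s-j)/2}A_j$, and so $N_j\lambda_j^2\le2C_1\eta A_j$. For $j=s$,
both $\lambda_s^2/A_s$ and $m_s^{s/2-2\sigma}$ tend to zero. In all cases,
\begin{equation}\label{step}
N_j\|e_w\|_{(v)}^2\le C\eta A_j+C(b/\eta)^{4\sigma/s}\Delta_j .
\end{equation}
By (\ref{orth}) and (\ref{count}), there is a constant $C_2$ such that the new residual satisfies
\[
\|V_u\|_2\le1+C_2\eta A_{|u|}+C_2(b/\eta)^{4\sigma/s}\Lambda_{|u|}.
\]
If $C_2\eta\le1/2$, this is at most $2+B_{b-1}\Lambda_{|u|}$, which completes the
induction. Finally, (\ref{step}) with $b=1$ gives (\ref{pilot}).
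\end{proof}

\subsection{The statistics and the selector}
Fix $\epsilon\in(0,1)$ and a number $K\in[1,\log n]$. The threshold for order $k$ is
\[
t_k=(1+\epsilon/2)\sqrt{2L_k}+K\Gamma_k(N).
\]
We use the finitely many radii $\rho$ determined by
\begin{equation}\label{grid}
a_k(\rho)=(1+i\eta)t_k,\qquad i=0,1,\dots,\lfloor2/\eta\rfloor .
\end{equation}
For a radius $\rho$ and $u\in\mathcal U_k$, define $M$ and weights $\omega_\lb$, $\lb\in\Zo_u$, by
\begin{equation}\label{weights}
(2\pi M)^{2\sigma}=(1+4\sigma/k)\rho^{-2},\qquad
\omega_\lb\propto\big(1-(|\lb|/M)^{2\sigma}\big)_+,\qquad\sum\omega_\lb^2=1 .
\end{equation}
Put $\vartheta_\lb=\rho^2\omega_\lb/\sum\omega_\lb$. Replacing sums by integrals gives, as $\rho\to0$,
\begin{equation}\label{riemann}
\max\omega_\lb\le CM^{-k/2},\qquad\sum(2\pi|\lb|)^{2\sigma}\vartheta_\lb\to1,\qquad
\tfrac12n^2\sum\vartheta_\lb^2\sim a_k^2(\rho).
\end{equation}
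If $h\in\mathcal F_u$ and $\|h\|_2\ge\rho$, then
$\sum(1-(|\lb|/M)^{2\sigma})_+\theta^2_\lb(h)\ge\rho^2-(2\pi M)^{-2\sigma}$. This is an
asymptotic equality for $\theta_\lb^2=\vartheta_\lb$. Consequently
\begin{equation}\label{power}
\sum\omega_\lb\theta_\lb^2(h)\ge(1+o(1))\sqrt2\,a_k(\rho)/n .
\end{equation}

Now let $R_i=Y_i-g(X_i)$ be the residuals of the final pilot on the remaining
$n_0\ge(1-\eta)n$ observations. Let $\bar R_i$ be $R_i$ clipped to $[-T,T]$, where
$T^2=nt_kM^{-k/2}\log^{-6}n$. Define
\[
Z_i=\Big(\sqrt{\omega_\lb}\,\{\bar R_i\phi_\lb(X_i)+\theta_\lb(g_u)\}\Big)_{\lb\in\Zo_u},\qquad
U_{u,\rho}=\frac1{\sqrt2\,n_0}\sum_{i\ne i'}\langle Z_i,Z_{i'}\rangle,
\]
and
\[
\hat S_N=\big\{u:\ \max\nolimits_\rho U_{u,\rho}>t_{|u|}\big\}.
\]

Compute $\hat S_N$ for all $N=1,2,4,\dots$ not exceeding $\min\{8d^s,n^{1-\delta/2}\}$.
Call $N$ \emph{admissible} if $N/4\le|\hat S_N|\le2N$. Our selector is
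\begin{equation}\label{selector}
\hat S=\hat S_{\hat N},\qquad \hat N=\text{the largest admissible }N,
\end{equation}
with $\hat S=\emptyset$ if no $N$ is admissible. It depends neither on $\beta$ nor
on $r$. It requires polynomially many robust means, convex programs and quadratic
statistics, and no search over supports.

The next two lemmas give the properties of $U_{u,\rho}$. For $u\in\mathcal U_k$ put
\begin{equation}\label{pu}
p_u=\frac{\#\{w\in S:w\supseteq u\}}{2N_k},\qquad\text{so that}\quad p_u\le1,\quad
\sum_{u\in\mathcal U_k}p_u\le\frac{2^s|S|}{N_k}.
\end{equation}

\begin{lemma}\label{L3}
Condition on a pilot with the properties in Lemma \ref{L2}. The mean $z$ and the
covariance $\Sigma$ of $Z_i$ satisfy
\begin{gather}
\|\Sigma\|_F\le F_u:=1+C\eta+C_\eta(\Lambda_{k-1}+p_u\Delta_k),\label{frob}\\
\|\Sigma\|\le t_k\log^{-5}n,\qquad|Z_i-z|^2\le nt_k\log^{-5}n.\label{small}
\end{gather}
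Moreover, $\E U_{u,\rho}=o(t_k)$ if $u\notin S$, and
$\E U_{u,\rho}\ge(1-2\eta)a_k(\rho)$ if $\|f_u\|_2\ge\rho$.
\end{lemma}

\begin{proof}
The kernel $\sum\omega_\lb\phi_\lb(x)\phi_\lb(y)$ is a function $\mathcal K(x-y)$ with
$\int\mathcal K^2=1$. Also $\Sigma\preceq\Sigma'$, where $\Sigma'$ has entries
$\sqrt{\omega_\lb\omega_{\lb'}}\,\E\{R^2\phi_\lb(X)\phi_{\lb'}(X)\}$. Thus
\[
\|\Sigma\|_F^2\le\iint V_u(x)V_u(y)\mathcal K^2(x-y)\,dx\,dy\le\|V_u\|_2^2 .
\]
Now (\ref{frob}) follows from (\ref{orth}), (\ref{count}) and (\ref{pilot}). The
second bound in (\ref{small}) follows from
$|Z_i-z|^2\le CT^2\sum\omega_\lb\le CT^2M^{k/2}$.

For the remaining claims, note that $\tau_k\le t_k\le\tau_k\log^2n$ and
$M^{2\sigma+k/2}\asymp n/t_k$. So $M$ and $M_k$ differ by at most a power of $\log n$.
Put $m=n^{-c'}M_s$ with a small $c'>0$, and split
\[
R=R'+R'',\qquad R'=\xi+\sum_wh_w(X),\qquad h_w=P_me_w .
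\]
By Lemma~\ref{L1}(b), $N_jm^{j/2-2\sigma}\le n^{-c}\tau_j$ for all $j$ if $c'$ is small
enough. Hence (\ref{orth})--(\ref{tail}) and (\ref{pilot}) give
\begin{equation}\label{split}
\|R''\|_{(u)}^2\le n^{-c}\tau_k,\qquad
N_j\|\E(h_w^2\mid X_v)\|_\infty\le C_\eta m^{j/2}\tau_j\quad(v\subseteq w,\ |v|=j).
\end{equation}
Let $p$ be a trigonometric polynomial in $x_u$ of degree at most $M$ and unit norm. Then
\[
\E(R^2p^2)\le2\|\E(R'^2\mid X_u)\|_\infty+2\|R''\|_{(u)}^2\|p\|_4^2
\le C_\eta\tau_k(m^{k/2}+n^{-c}M^{k/2}).
\]
Multiplying by $\max\omega_\lb$ and using $m\le n^{-c'}M_k$, we get
$\|\Sigma\|\le n^{-c}\tau_k$. This proves (\ref{small}).

It remains to bound the bias due to clipping. Fix an integer $q\ge1$. By
(\ref{count}) and (\ref{split}), for every set $J$ of at most $sq$ variables,
\[
\sum_w\E(h_w^2\mid X_J)\le H:=C_{\eta,q}\,m^{s/2}\tau_s .
\]
Expand $(\sum_wh_w^2)^q$, and condition the last factor on the variables in the
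preceding factors. Repeating this gives $\E(\sum_wh_w^2)^q\le H^q$. For ANOVA
components of order at most $s$, the square function inequality of Bourgain (1980)
states that $\|\sum h_w\|_{2q}\le C_{q,s}\|(\sum h_w^2)^{1/2}\|_{2q}$. Together with
Lemma~\ref{L1}(c), it gives
\[
\|R'\|_{2q}^2\le C_{\eta,q}\,m^{s/2}\tau_s\le C_{\eta,q}\,n^{-c}T^2,
\]
with $c$ independent of $q$. Since $q$ is arbitrary and $T\le n$, the norm
$\|(|R'|-T/2)_+\|_2$ is negligible.

Now $|R-\bar R|\le(|R'|-T/2)_++R''^2/T$. By (\ref{split}), the function
$\varrho=\E(R-\bar R\mid X_u)$ satisfies $\|\varrho\|_2\le2n^{-c}\tau_k/T$. The
coordinates of $z$ are $\sqrt{\omega_\lb}\{\theta_\lb(f_u)-\theta_\lb(\varrho)\}$, and
\[
n\sum\omega_\lb\theta_\lb^2(\varrho)\le CnM^{-k/2}n^{-2c}\tau_k^2/T^2=o(t_k).
\]
Since $\E U_{u,\rho}=(n_0-1)|z|^2/\sqrt2$, the last two claims follow from this and (\ref{power}).
\end{proof}

The proof of the next lemma follows the martingale method of Houdr\'e and
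Reynaud-Bouret (2003). We need the exact Gaussian constant in the exponent.

\begin{lemma}\label{L4}
Let $U=U_{u,\rho}$ and $t=t_k$, and assume (\ref{small}). Then, uniformly in $x\ge0$
and up to a negligible additive term,
\[
\Pp\{|U-\E U|>x+\eta(t+\E U)\}\le2\exp\Big(-\frac{(1-\eta)x^2}{2\|\Sigma\|_F^2}\Big).
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume that $\max\{\|\Sigma\|_F,t/\log n\}=1$. Put
$\zeta=t\log^{-5}n\le\log^{-4}n$ and $L=\log^{3/2}n$, so that $e^{-L}$ is negligible.
With $\Xi_i=\sum_{i'\le i}(Z_{i'}-z)$,
\[
U-\E U=\sqrt2(1-1/n_0)\langle z,\Xi_{n_0}\rangle+\sum_iD_i,\qquad
D_i=\sqrt2\,\langle Z_i-z,\Xi_{i-1}\rangle/n_0 .
\]
The following three bounds hold outside an event of negligible probability.

For a fixed vector $y$, Bernstein's inequality gives
$|\langle y,\Xi_i\rangle|\le C|y|\sqrt{n\zeta}\,L$. With $y=z$, the linear term is at most
$\eta\E U+C\zeta L^2/\eta\le\eta\E U+\eta t/2$ in absolute value.

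With $y=Z_i-z$, which is independent of $\Xi_{i-1}$, the same inequality gives
$\max_i|D_i|\le C\zeta L\le\log^{-2}n$.

The vectors $\Sigma^{1/2}(Z_i-z)$ have norm at most $\zeta\sqrt n$ and covariance of
operator norm at most $\zeta^2$, and $\E|\Sigma^{1/2}\Xi_i|\le\sqrt i$. Talagrand's
inequality in the form of Bousquet (2002) gives
$|\Sigma^{1/2}\Xi_i|\le\sqrt i+C\sqrt{n\zeta L}=\sqrt i+o(\sqrt n)$. Hence the predictable
variation $2n_0^{-2}\sum_i|\Sigma^{1/2}\Xi_{i-1}|^2$ of the martingale $\sum D_i$ is at
most $1+o(1)$.

Apply the inequality of Freedman (1975) to the supermartingale differences
$\pm D_i\mathbf 1\{\pm D_i\le\log^{-2}n\}$. For $y\le\log n$ it gives, up to a negligible term,
\[
\Pp\Big(\Big|\sum D_i\Big|>y\Big)\le2\exp\{-(1-\eta)y^2/2\}.
\]
Take $y=\min\{x+\eta t/2,\log n\}$. If $y=\log n$ or $t=\log n$, the right-hand
side is negligible. Otherwise $y\ge x$ and $\|\Sigma\|_F=1$.
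\end{proof}

\section{Main results}
Throughout this section $s\ge2$, $\sigma$, $\beta$ and $\delta$ are fixed,
$d\to\infty$, and $N^*\le n^{1-\delta}$.

\subsection{Upper bound on the maximum risk of $\hat S$}

\begin{theorem}\label{T1}
Let $\sigma>s/4$ and $\epsilon\in(0,1)$. There are positive constants $\eta,c,C$,
depending only on $s,\sigma,\epsilon$, with the following property. If $C\le K\le\log n$ and
\begin{equation}\label{cond1}
a_k(r_k)\ge(1+\epsilon)W_k+CK\Gamma_k^*,\qquad1\le k\le s,
\end{equation}
then the selector (\ref{selector}) satisfies $\mathcal R(\hat S)\le Ce^{-cK^2}+o(1)$.
In particular, it is exact if $K=K_n\to\infty$.
\end{theorem}

\begin{proof}
Let $N^\circ$ be the least power of two that is at least $\max\{|S|,1\}$. With sums
running over the values of $N$ used by the selector, we claim that
\begin{equation}\label{adapt}
|\hat S\triangle S|\le2\sum_{N\ge N^\circ}|\hat S_N\setminus S|
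+6\sum_{N^\circ\le N\le4N^\circ}|\hat S_N\triangle S| .
\end{equation}
This is clear if $S=\emptyset$ or $N^\circ\le\hat N\le4N^\circ$. If
$\hat N\ge8N^\circ$, then $|\hat S|\ge2|S|$, so the loss is at most
$2|\hat S\setminus S|$. In the remaining case $N^\circ$ is not admissible, and so
$|\hat S_{N^\circ}\triangle S|\ge|S|/2$. At the same time $|\hat S|\le N^\circ\le2|S|$,
so the loss is at most $3|S|$. This proves (\ref{adapt}).

Fix $N\ge N^\circ$ and $k$, and condition on a pilot as in Lemma~\ref{L2}. A ratio
of two sums of nonnegative terms is at least the smallest ratio of corresponding
terms. Hence, for $\eta$ small and then $K$ large,
\begin{equation}\label{ratio}
\frac{t_k}{F_u}\ge\min\Big\{(1+\epsilon/4)\sqrt{2L_k},\
\frac{cK\sqrt{\log(eN/N_k)}}{p_u}\Big\}.
\end{equation}
For $A\ge1$ and $0\le p\le1$ we have $e^{-A/p^2}\le pe^{-A}$. Thus Lemmas \ref{L3}
and \ref{L4} show that, for $y\ge\epsilon/4$ and up to a negligible term,
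\begin{equation}\label{dev}
\Pp\{|U_{u,\rho}-\E U_{u,\rho}|>yt_k+\eta(t_k+\E U_{u,\rho})\}
\le2e^{-(1+\epsilon/4)y^2L_k}+2p_u(eN/N_k)^{-cK^2}.
\end{equation}
By (\ref{pu}), the sum of the last term over $u\in\mathcal U_k$ is at most
$C(|S|/N)e^{-cK^2}$, provided that $cK^2\ge1$.

If $u\notin S$, then $U_{u,\rho}>t_k$ implies the event in (\ref{dev}) with
$y=1-2\eta$. For small $\eta$ we have $(1+\epsilon/4)y^2>1$. Therefore, up to a
negligible term,
\begin{equation}\label{FP}
\E|\hat S_N\setminus S|\le Cd^{-c}+C(|S|/N)e^{-cK^2}.
\end{equation}

Now let $u\in S\cap\mathcal U_k$ and $N\le4N^\circ$. Then $N\le16sN^*$, and so
$\Gamma_k(N)\le C\Gamma_k^*$. If the constant in (\ref{cond1}) is large enough,
\[
a_k(r_k)\ge(1+\epsilon/3)(1+\sqrt{1-\beta})\,t_k .
\]
Hence (\ref{grid}) contains a radius $\rho\le r_k$ with
$a_k(\rho)\ge(1+\sqrt{1-\beta}+\epsilon/3-\eta)t_k$. For this radius, Lemma~\ref{L3} gives
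\[
(1-\eta)\E U_{u,\rho}-(1+\eta)t_k\ge(\sqrt{1-\beta}+\epsilon/3-11\eta)\,t_k .
\]
For small $\eta$, the event $U_{u,\rho}\le t_k$ therefore implies the event in
(\ref{dev}) with $y=\sqrt{1-\beta}+\epsilon/4$. There are at most
$2e^{(1-\beta)L_k}$ active sets of order $k$. Hence the bound (\ref{FP}) also holds
for $\E|S\setminus\hat S_N|$.

Insert these bounds in (\ref{adapt}). There are $O(\log d)$ values of $N$, and
$\sum_{N\ge N^\circ}|S|/N\le2$. The theorem follows.
\end{proof}

\subsection{Lower bound on the minimax risk}
The lower bound rests on the fact that overlapping interactions can imitate
independent noise as soon as their coefficients outnumber the relevant design
points by a constant factor. We prove this first.

\begin{lemma}\label{L5}
Let $J_1,\dots,J_q$, $1\le q\le s$, be disjoint sets of $D\ge n^c$ variables each.
Let $m$ be a positive integer with $p=(2Dm)^q\le n^2$. Let $A_i\in\mathbb R^p$ be the
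vector of all products $\prod_{t=1}^q\phi_{l_t}(X_{i,a_t})$ with $a_t\in J_t$ and
$0<|l_t|\le m$. If $n'\le\kappa p$ and $\kappa\le1$, then the Gram matrix $G$ of
$A_1,\dots,A_{n'}$ satisfies
\[
\E\|G-pI\|\le(C\sqrt\kappa+o(1))\,p .
\]
\end{lemma}

\begin{proof}
We use the following inequality. Let $\mathbf X$ be a sum of independent centered
matrices of norm at most $R_0$ and dimensions at most $n^2$. Let $v_0^2$ be the
operator norm of the covariance matrix of the entries of $\mathbf X$. Then
\begin{equation}\label{BvH}
\E\|\mathbf X\|\le C\big\{\|\E\mathbf X\mathbf X^\top\|^{1/2}
+\|\E\mathbf X^\top\mathbf X\|^{1/2}+(v_0+R_0)\log^2n\big\}.
\end{equation}
This follows, by dilation and Young's inequality, from the sharp matrix
concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2), which
builds on Bandeira et al.\ (2023).

Write $A_i=B_i\otimes\Psi_i$, where $\Psi_i$ corresponds to $J_q$. Both factors are
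isotropic, $|\Psi_i|^2=2Dm$ and $|B_i|^2=p/(2Dm)$. In particular, the diagonal
entries of $G$ equal $p$. By the matrix Chernoff inequality (Tropp, 2015, Theorem
5.1.1), $H=\|\sum_iB_iB_i^\top\|$ satisfies
\[
\E H\le2n'+C(p/D)\log n\le(2\kappa+o(1))p .
\]

Condition on the $B_i$. For a set $\mathcal I$ of indices, let $A_{\mathcal I}$ be the
matrix with rows $A_i^\top$, $i\in\mathcal I$. Averaging over all $\mathcal I$ gives
the usual decoupling bound
$\E\|G-pI\|\le4\max_{\mathcal I}\E\|A_{\mathcal I}A_{\mathcal I^c}^\top\|$.

For a fixed matrix $\mathbf W$, the matrix $\mathbf X=A_{\mathcal I}\mathbf W$ is a sum of
independent centered terms indexed by $(i,a)\in\mathcal I\times J_q$. Its rows are
independent, with covariances $\mathbf W^\top(B_iB_i^\top\otimes I)\mathbf W$. Therefore
\[
\max\{v_0^2,R_0^2\}\le\|\mathbf W\|^2p/D,\qquad
\|\E\mathbf X^\top\mathbf X\|\le H\|\mathbf W\|^2,
\]
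and $\E\mathbf X\mathbf X^\top$ is diagonal. Its diagonal entries equal $p$ when
$\mathbf W=I$. When $\mathbf W=A_{\mathcal I^c}^\top$, they equal
$2Dm\sum_{i'\notin\mathcal I}\langle B_i,B_{i'}\rangle^2\le Hp$.

The first choice in (\ref{BvH}) gives $\E\|A_{\mathcal I^c}\|\le C(\sqrt p+\sqrt H)$.
The second choice, applied conditionally on $A_{\mathcal I^c}$, then gives
\[
\E\|A_{\mathcal I}A_{\mathcal I^c}^\top\|\le C\sqrt{Hp}+C(\sqrt H+o(\sqrt p))(\sqrt p+\sqrt H).
\]
It remains to take the expectation over the $B_i$.
\end{proof}

\begin{theorem}\label{T2}
Let $\sigma>s/4$. There is a constant $c_0=c_0(s,\sigma)>0$ with the following
property. Suppose that, for some $k\le s$, some $\epsilon\in(0,1)$ and all large $n$,
\begin{equation}\label{cond2}
a_k(r_k)\le\max\{(1-\epsilon)W_k,\ c_0\Gamma_k^*\}.
\end{equation}
Then $\liminf_{n\to\infty}\inf_{\tilde S}\mathcal R(\tilde S)\ge1/4$, where the
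infimum is over all selectors.
\end{theorem}

\begin{proof}
The class $\Fc$ shrinks as $r_k$ grows, so we may assume equality in
(\ref{cond2}). Passing to subsequences, we treat the two terms of the maximum
separately. In both cases $a_k(r_k)\to\infty$. Since $4\sigma>k$, it follows that
\begin{equation}\label{dim}
n^c\le r_k^{-k/\sigma}\le n^{1-c}.
\end{equation}

\medskip\noindent\emph{Case 1: $a_k(r_k)=(1-\epsilon)W_k$.}
We reduce the problem to testing single components, as in Butucea et al.\ (2018).
Take $\rho=(1+\eta)r_k$ in (\ref{weights}), with $\eta$ small. Let the sets
$u\in\mathcal U_k$ be active independently with probability $e^{-\beta L_k}$, and let
no other set be active. Give the active components independent coefficients
$N(0,\vartheta_\lb/(1+\eta))$. By (\ref{riemann}), (\ref{dim}) and the exponential
bounds for chi-square and binomial variables, $f\notin\Fc$ with probability
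$o(d^{-k})$. It suffices to show that the Bayes risk for the sets of order $k$
tends to infinity.

Fix $u$, and reveal all components other than $f_u$. Let $\Phi$ be the matrix
$(\phi_\lb(X_i))$, with $\lb\in\Zo_u$ and $|\lb|<M$. Its rows are isotropic and have
squared length at most $CM^k\le n^{1-c}$. By the matrix Chernoff inequality,
$\Phi^\top\Phi\preceq(1+\eta)nI$ with probability tending to one. Given such a design,
we have to test $\Pp_0$ against $\Pp_1$, where
\[
\Pp_\alpha=N(0,I+\alpha\Omega),\qquad
\Omega=\Phi\operatorname{diag}(\vartheta_\lb)\Phi^\top/(1+\eta).
\]
By (\ref{riemann}), $\|\Omega\|\to0$ and $\|\Omega\|_F^2/2\le(1-\epsilon)W_k^2$ for small $\eta$.

Take $\alpha=1/(1+\sqrt{1-\beta})$. Diagonalizing $\Omega$ shows that, under
$\Pp_\alpha$, the variable $\log(d\Pp_\alpha/d\Pp_i)$, $i=0,1$, has mean
$(1+o(1))(\alpha-i)^2\|\Omega\|_F^2/4$ and variance $O(L_k)$. Moreover,
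$\alpha^2W_k^2=2L_k$ and $(1-\alpha)^2W_k^2=2(1-\beta)L_k$. So, with
$\Pp_\alpha$-probability tending to one,
\[
d\Pp_\alpha/d\Pp_0\le e^{(1-\epsilon/2)L_k},\qquad
d\Pp_\alpha/d\Pp_1\le e^{(1-\epsilon/2)(1-\beta)L_k}.
\]
One of the events $\{u\in\tilde S\}$ and $\{u\notin\tilde S\}$ has
$\Pp_\alpha$-probability at least $1/2$. In either case,
\[
(1-e^{-\beta L_k})\Pp_0(u\in\tilde S)+e^{-\beta L_k}\Pp_1(u\notin\tilde S)
\ge c\,e^{-L_k+\epsilon(1-\beta)L_k/2}.
\]
The sum over the $e^{L_k}$ sets $u$ tends to infinity.

\medskip\noindent\emph{Case 2: $a_k(r_k)=c_0\Gamma_k^*\to\infty$.}
Take $N=N^*$. Let $j\le\min\{k,s-1\}$ be the index of the $\Delta_j$ that contributes
most to (\ref{Gamma}), and put $q=s-j$. Then $\Delta_j\ge1/\log n$, and hence
$N_j\ge n^c$. The constants $c,C$ below do not depend on $c_0$.

\emph{Step 1: the active sets.} Choose disjoint groups $J_1,\dots,J_q$ of
$D=\lfloor N_j^{1/q}/(4s)\rfloor$ variables each. They use at most $d/4$ variables.
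Among the other variables choose distinct \emph{targets}
$u_1,\dots,u_L\in\mathcal U_k$ as follows.
\begin{itemize}
\item If $j<k$, let $L=\lfloor d/(4s)\rfloor$, and let all targets contain one common
hub $v$ of size $j$.
\item If $j=k$, let $L=\lfloor\min\{N/N_k,d/(4s)\}\rfloor$, and let the targets be
disjoint. Each target is its own hub.
\end{itemize}
In both cases
\begin{equation}\label{GL}
\Gamma_k^*\le C\Delta_j\sqrt{\log(eL)} .
\end{equation}
For every hub $v$, all sets $w=v\cup\{a_1,\dots,a_q\}$ with $a_t\in J_t$ are declared
active. There are at most $N/4$ of them in total.

\emph{Step 2: the priors.} Fix a smooth function $\chi$ with compact support in
$(0,1)$ such that $\int\chi=0$ and $\chi=1$ on $[1/4,1/2]$. Let
$m=\lceil C_0\mu_j\rceil$, where $C_0=C_0(s)$ is chosen in Step 3. For the sets $w$
above put
\[
f_w=c_1\prod_{a\in w}\phi_1(x_a)+\varkappa\prod_{a\in v}\chi(mx_a)
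\sum_{\lb\in\Zo_{w\setminus v},\ \max|l_a|\le m}\gamma_{w,\lb}\,\phi_\lb(x),
\qquad\varkappa^2=c_2m^{j-q-2\sigma},
\]
with independent standard normal $\gamma_{w,\lb}$. The constant $c_1$ makes the
Sobolev norm of the first term equal to $1/2$.

Outside an event of negligible probability, $\sum_\lb\gamma_{w,\lb}^2\le2(2m)^q$ for all
$w$. The second term then has squared $L_2$-norm at most $Cc_2m^{-2\sigma}$ and
squared Sobolev norm at most $Cc_2$. (Here and below, Sobolev norms are bounded by
differentiation for integer smoothness, and by H\"older interpolation otherwise.)
For small $c_2$ we get $f_w\in\mathcal F_w$ and $\|f_w\|_2\ge c_1/2\ge r_s$. Let
$\Pp_0$ be the law of the data under this prior.

For a target $u=u_i$ with hub $v$, define the slab
$Q=\{x:\ mx_a\in[1/4,1/2]\text{ for all }a\in v\}$. Put
$M=\lfloor c_3r_k^{-1/\sigma}\rfloor$. Up to logarithmic factors,
\[
M^{2\sigma+k/2}\quad\text{equals}\quad n/\Delta_j=\mu_j^{2\sigma+s-j/2}.
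\]
Since $s-j/2\ge(k+1)/2$, we have $M\ge n^cm$. Divide $[0,1]^u$ into cubes of side
$1/M$. The number of cubes inside $Q$ is $P\asymp M^km^{-j}\ge n^c$. Let
$\psi_1,\dots,\psi_P$ be the translates of $\prod_{a\in u}\chi(Mx_a)$ to these cubes, and set
\[
f_u=h\sum_{l=1}^P\varsigma_l\psi_l ,
\]
with independent random signs $\varsigma_l$. Choose the number $h$ so that
$\|f_u\|_2=r_k$. Then $h^2\asymp r_k^2m^j$, and
$\|f_u\|_{\sigma,2}\le CM^\sigma r_k\le1$ for small $c_3$. Let $\Pp_i$ be the law of
the data when this component is added to the previous prior. All these priors are
concentrated on $\Fc$, up to negligible probability.

\emph{Step 3: the interactions act as noise on the slab.} Fix $i$. With probability
tending to one, at most $2nm^{-j}$ design points have $X_v\in[0,1/m]^v$. With
$p=(2Dm)^q$, this number is at most $CC_0^{-s}p$. Apply Lemma~\ref{L5} to these
points, conditionally on the hub variables. For $C_0$ large, their Gram matrix
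satisfies $G\succeq(p/2)I$ with probability at least $0.96$. By (\ref{dim}), with
probability tending to one each of the $P$ cubes contains at most $2nM^{-k}$ design
points. Call the design \emph{good} if it has both properties. This has probability
at least $0.95$.

Condition on a good design and on the components attached to the other hubs, if
there are any. Under $\Pp_0$ the response vector is then Gaussian. Its covariance
$\Sigma$ is the identity plus the matrix $\varkappa^2\mathcal XG\mathcal X$, extended
by zeros, where $\mathcal X$ is diagonal and lists the values of
$\prod_{a\in v}\chi(mx_a)$ at the design points. Thus
\[
\Sigma\succeq I+\nu\Pi_Q,\qquad
\nu=\varkappa^2p/2\ge cN_jm^{j-2\sigma}\ge c\Delta_jm^{j/2},
\]
where $\Pi_Q$ is the coordinate projection on the design points in $Q$.

\emph{Step 4: the likelihood ratio.} Let $\Psi$ be the $n\times P$ matrix of values of
the $\psi_l$ at the design points, and put $B=h^2\Psi^\top\Sigma^{-1}\Psi$. The $\psi_l$
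have disjoint supports inside $Q$, so $\|B\|\le Ch^2nM^{-k}/\nu$. By (\ref{GL}),
\[
P\|B\|^2\le C\,\frac{n^2r_k^4M^{-k}}{\Delta_j^2}\le C\,\frac{a_k^2(r_k)}{\Delta_j^2}
\le Cc_0^2\log(eL).
\]
In particular $\|B\|\to0$. Let $\varsigma'$ be an independent copy of $\varsigma$.
Comparing random signs with standard normal variables, we bound the conditional
second moment of $d\Pp_i/d\Pp_0$ under $\Pp_0$ by
\[
\E e^{\varsigma^\top B\varsigma'}\le\det(I-B^2)^{-1/2}\le e^{P\|B\|^2}\le(eL)^{1/10},
\]
provided that $c_0$ is small. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\Pp_i(u_i\in\tilde S)\le0.05+\big\{(eL)^{1/10}\,\Pp_0(u_i\in\tilde S)\big\}^{1/2}.
\end{equation}

Suppose that $\mathcal R(\tilde S)\le1/4$. Then $\sum_i\Pp_0(u_i\in\tilde S)\le0.26$,
and $\Pp_i(u_i\in\tilde S)\ge0.74$ for every $i$. For an index $i$ with
$\Pp_0(u_i\in\tilde S)\le0.26/L$, the right-hand side of (\ref{CS}) is less than
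$0.6$. This is a contradiction.
\end{proof}

The last theorem shows that the white noise boundary cannot hold without the
condition $\sigma>s/4$. Recall that $W_k\asymp\sqrt{\log d}$.

\begin{theorem}\label{T3}
Let $0<\sigma\le k/4$ for some $k\le s$. There is a constant $c>0$ such that
$\inf_{\tilde S}\mathcal R(\tilde S)\to\infty$ whenever $a_k(r_k)\le c\log d$.
\end{theorem}

\begin{proof}
Define $M$ by $nM^{-k}=\frac12(1-\beta)\log d$. Choose the active sets as in Case 1
above. For each of them let $f_u$ be the positive multiple of
$\prod_{a\in u}\chi(Mx_a)$ with unit Sobolev norm. Then $\|f_u\|_2\ge cM^{-\sigma}$, so
\[
a_k(\|f_u\|_2)\ge cnM^{-2\sigma-k/2}\ge cnM^{-k}\ge c\log d .
\]
With probability $(1-M^{-k})^n\ge\frac12d^{-(1-\beta)/2}$, no design point falls in
the support of $f_u$. On this event the data do not depend on whether $u$ is active.
The Bayes risk is therefore at least
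$\frac12\binom dk^{1-\beta}d^{-(1-\beta)/2}$, which tends to infinity.
\end{proof}

\section{Discussion}
The boundary has a simple form when $d$ is a power of $n$. Put
$\kappa_j=\min\{s(1-\beta),s-j\}$. With both minima taken over
$0\le j\le\min\{k,s-1\}$, let
\[
\gamma_k=\min_j\frac{4\sigma-j}{(4\sigma+2s-j)\,\kappa_j},\qquad
e_k(\gamma)=\min_j\,(1-\gamma\kappa_j)\Big(1+\frac{4\sigma-j}{2s}\Big).
\]
Since $n/\Delta_j=(n/N_j)^{1+(4\sigma-j)/(2s)}$, Theorems \ref{T1} and \ref{T2} give the following.

\begin{corollary}
Let $\sigma>s/4$, $d\to\infty$ and $d=n^{\gamma+o(1)}$, where $0\le\gamma<1/(s(1-\beta))$.

{\rm(i)} If $\gamma<\gamma_k$, the selection boundary for order $k$ is sharp and is
given by $a_k(r_k)\sim W_k$.

{\rm(ii)} If $\gamma>\gamma_k$, then $e_k(\gamma)<1$ and the boundary is
\[
r_k\asymp(\Gamma_k^*/n)^{2\sigma/(4\sigma+k)}=n^{-2\sigma e_k(\gamma)/(4\sigma+k)+o(1)}.
\]
\end{corollary}

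The case $\gamma=0$ carries the fixed-order theorems of Stepanova and Turcicova
(2024) over to regression. They require $|S\cap\mathcal U_k|\sim\binom dk^{1-\beta}$
rather than an upper bound. Theorem~\ref{T1} covers that smaller class, and the
lower bounds apply to it after fixed known components are added to the priors.

As an example, take $s=2$, $\sigma=1$, $\beta\ge1/2$ and $N^*=n^{\nu+o(1)}$. Then
$\Delta_0=(N^*)^2/n$ and $\Delta_1=(N^*)^{7/4}n^{-3/4}$. The critical radii are of the
following orders.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\hline
&$\nu<3/7$&$3/7<\nu<1$\\ \hline
main effects&$(\sqrt{\log d}/n)^{2/5}$&$(N^*/n)^{7/10}$\\
pair interactions&$(\sqrt{\log d}/n)^{1/3}$&$(N^*/n)^{7/12}(\log d)^{1/6}$\\ \hline
\end{tabular}
\end{center}
The example shows three features that are absent in white noise.

First, consistent estimation of $f$ is not enough for the white noise boundary to
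hold. Lemma~\ref{L2} with $v=\emptyset$ gives $\|f-g\|_2^2\le C\eta+C_\eta\Delta_0$ for
every small $\eta$. So $f$ can be estimated consistently for all $\nu<1/2$, whereas
the white noise boundary fails by a power of $n$ as soon as $\nu>3/7$.

Second, the orders are coupled. In the last column, the boundary for the main
effects is set by the number of pair interactions. This remains so if the active
pairs are known, since they are fixed in the proof of Theorem~\ref{T2}.

Third, the logarithmic price of searching among many candidates can disappear.
When $N^*\le d$, only a bounded number of variables can each belong to a fixed
proportion of the active pairs. Only their main effects are maximally hard to
detect. The factor $\sqrt{\log(eN/N_k)}$ in (\ref{Gamma}) accounts for this.

\section{Concluding remarks}
For fixed $s$ and $\sigma>s/4$, the boundary for exact selection in sparse
functional ANOVA regression is of order $W_k+\Gamma_k^*$, and its constant is known
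when the first term dominates. We have not found the constant when the second term
dominates. The slab in the lower bound is only one wavelength wide, so that
constant may depend on the optimal shape of $\chi$.

The selector uses the smoothness $\sigma$, the noise variance and the uniform
distribution of the design. Adaptation to $\sigma$ and dependent designs are not
treated here. For $\sigma\le s/4$, Theorem~\ref{T3} rules out the white noise
boundary but does not identify its replacement. This range would have to be
understood before letting $s$ grow with $n$ at fixed smoothness.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration
inequalities and free probability. \emph{Invent. Math.} 234.

Bhattacharya, S., Fan, J. and Mukherjee, D. (2023). Deep neural networks for
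nonparametric interaction models with diverging dimension. arXiv:2302.05851.

Bourgain, J. (1980). Walsh subspaces of $L^p$-product spaces. \emph{S\'eminaire
d'Analyse Fonctionnelle 1979--1980}, \'Ecole Polytechnique.

Bousquet, O. (2002). A Bennett concentration inequality and its application to
suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix
concentration inequalities. \emph{Geom. Funct. Anal.} 34. arXiv:2201.05142.

Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. B. (2018). Variable
selection with Hamming loss. \emph{Ann. Statist.} 46.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric
sparse additive models. \emph{Electron. J. Stat.} 11.

Cho, Y. and Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on
tensor-product Sobolev space. arXiv:2602.02753.

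Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable
selection in the context of high dimensionality. \emph{Ann. Statist.} 40.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

Hopkins, S. B. (2020). Mean estimation with sub-Gaussian rates in polynomial time.
\emph{Ann. Statist.} 48.

Houdr\'e, C. and Reynaud-Bouret, P. (2003). Exponential inequalities, with constants,
for U-statistics of order two. In \emph{Stochastic Inequalities and Applications}. Birkh\"auser.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric
additive models. \emph{Ann. Statist.} 38.

Ingster, Yu. I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in
multivariate nonparametric regression. \emph{Math. Methods Statist.} 18.

Ingster, Yu. I. and Stepanova, N. (2014). Adaptive variable selection in
nonparametric sparse regression. \emph{J. Math. Sci.} 199.

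Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit
Testing Under Gaussian Models}. Springer.

Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for
nonparametric additive regression. arXiv:2602.10274.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random
vector. \emph{Ann. Statist.} 47.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy
compressed sensing. \emph{IEEE Trans. Inform. Theory} 66.

Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lecture Notes in
Mathematics} 1738. Springer.

Prasad, A., Suggala, A. S., Balakrishnan, S. and Ravikumar, P. (2020). Robust
estimation via robust gradient estimation. \emph{J. R. Stat. Soc. B} 82.

Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009). Sparse additive
models. \emph{J. R. Stat. Soc. B} 71.

Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with
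multivariate and random design. \emph{Ann. Statist.} 36.

Stepanova, N. and Turcicova, M. (2024). Adaptive exact recovery in sparse
nonparametric models. arXiv preprint, November 2024.

Stepanova, N. and Turcicova, M. (2025). Exact variable selection in sparse
nonparametric models. \emph{Electron. J. Stat.} 19.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.} 8.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on
norms of projections. arXiv:1406.0052.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic limits
on sparse signal recovery: dense versus sparse measurement matrices. \emph{IEEE
Trans. Inform. Theory} 56.

\endgroup
\end{document}
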